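\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\aaa}{\boldsymbol{a}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\dx}{\,\mathrm{d}\boldsymbol{x}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Sol}{\mathcal{S}_h}
\newcommand{\uh}{\widehat{u}}
\newcommand{\ut}{\widetilde{u}}
\newcommand{\Lip}{\operatorname{Lip}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Mesh-Independent Convergence of the Finite Element Operator Network\\ for Elliptic-type Parametric PDEs}
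\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parametric partial differential equations (PDEs) must often be solved for many different inputs. The Finite Element Operator Network (FEONet) of Lee, Ko and Hong learns their solutions by minimizing the Euclidean norm of the finite element residual. Its existing convergence theory either fixes the mesh or has constants that grow with the condition number of the finite element matrix. In this paper, we prove an error estimate for the original, unpreconditioned loss whose constants do not depend on the mesh. The sampling term is of order $P\log(M/P)/M$, where $M$ is the number of input samples and $P$ is a VC dimension of networks with a single output. No bound on the weights and no assumption on the Rademacher complexity is needed. As a consequence, the FEONet converges almost surely and uniformly over the meshes when the networks grow and $P/M\to0$, so the mesh may be refined at any speed. The analysis includes nonsymmetric and semilinear equations and coefficient inputs. For forcing terms of Barron type and norm-constrained networks of width $n$, we obtain the mesh-independent rate $n^{-1/2}+M^{-1/2}$ in the energy norm. Examples show that the sampling term, the mesh condition and the square integrability of the forcing term are sharp.
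\end{abstract}

\section{Introduction}
Design, control and uncertainty quantification all require the solution of one partial differential equation (PDE) for a large number of inputs. The finite element method (FEM) treats each instance reliably, even in a complicated geometry \cite{BS}. Much of this reliability comes from C\'ea's lemma, whose constant does not depend on the mesh. The drawback is that every new input requires a new solve.

Operator networks such as the DeepONet \cite{DON} and the Fourier neural operator \cite{FNO} move this cost to a training stage, but they are usually trained on precomputed solutions. The Finite Element Operator Network (FEONet) of Lee, Ko and Hong \cite{LKH} needs no such data. A network predicts the nodal coefficients $\alpha(\om)$ from the parameter $\om$, and it is trained by minimizing the residual $|A\alpha(\om)-F(\om)|^2$ of the Galerkin system over $M$ random input samples. Following the approach of \cite{KYH}, the main theorem of \cite{LKH} states that the prediction $u_{h,n,M}$ of the $n$-th architecture approaches the finite element solution $u_h$:
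\begin{equation}\label{old}
\lim_{n\to\infty}\lim_{M\to\infty}\|u_h-u_{h,n,M}\|_{L^2(\Omega;H^s(D))}=0\quad\text{almost surely}.
\end{equation}
Here the equation is linear and self-adjoint, the mesh is fixed, and the Rademacher complexity of the loss class is assumed to vanish as $M\to\infty$.

The role of the mesh was subsequently studied by Hong, Ko and Lee \cite{HKL}, which is the work closest to ours. For the unsquared residual loss, they covered nonsymmetric linear equations and obtained explicit rates in $L^1(\Omega;L^2(D))$ in the self-adjoint case. Their bounds contain positive powers of the condition number $\kappa(A)\simeq h^{-2}$. For instance, their version of C\'ea's lemma has the constant $\kappa(A)^2$ \cite[Theorem 3.2]{HKL}. Such bounds give convergence as $h\to0$ only if $n$ and $M$ grow fast enough with $1/h$, and the loss of accuracy on fine meshes has motivated new architectures \cite{KKS}. A different line of research replaces the algebraic residual by a variationally correct loss \cite{BDO,QDC}. The generalization bound in \cite{QDC} uses a pseudo-dimension that is estimated by the number of all trainable weights, which for the FEONet would again grow under refinement. For supervised learning, bounds independent of the output dimension are known for holomorphic targets \cite{ABDM} and for norm-constrained two-layer networks \cite{YS}.

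In this paper, we show that for square-integrable forcing terms the minimizers of the original loss are affected neither by the condition number nor by the number $N(h)$ of unknowns. With high probability, and for all meshes at once, we prove an estimate of the form
\[
(\text{error})^2\lesssim(\text{best network approximation})^2+(\text{training tolerance})+\frac{P_n\log(2eM/P_n)}{M}.
\]
The approximation term tends to zero uniformly in $h$, and $P_n$ measures the capacity of networks with \emph{one} output. For the bounded networks of \cite{LKH}, under standard elliptic regularity, this strengthens \eqref{old} to
\[
\sup_h\|u_h-u_{h,n,M}\|_{L^2(\Omega;L^\infty(D))}\to0\quad\text{almost surely, as } n\to\infty \text{ and } P_n/M\to0 .
\]
The same holds in $L^2(\Omega;H^1(D))$ if a prediction is discarded whenever its residual exceeds that of the zero function. With a linear output layer, this last result also holds for rough coefficients, nonconvex domains and graded meshes.

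A second contribution concerns rates and sharpness. For Barron-type forcing terms we prove the rate $n^{-1/2}+M^{-1/2}$ in $L^2(\Omega;H^1(D))$, with no power of $\kappa(A)$. For forcing terms of class $C^s$ in $p$ parameters, we obtain the optimal order $M^{-s/p}$, up to logarithms, outside a small set of inputs that the residual identifies. We also show that the condition $P_n/M\to0$ cannot be weakened. Moreover, mesh-uniform convergence can fail for a forcing term that lies in $C(\Omega;L^q(D))$ for every $q<2$.

The proof rests on two facts. First, the rescaled algebraic residual is equivalent to the error in a discrete graph norm, of the kind long used in finite element analysis \cite{HR}, and the discrete solutions are equicontinuous in this norm. Second, a sampling inequality for scalar networks extends to any number of outputs by Gaussian averaging. The averaging device goes back to Marcinkiewicz and Zygmund \cite{MZ}, and our use of level sets is in the spirit of the small-ball method \cite{Men}. A passage from scalar to Hilbert-valued sampling inequalities is also used in polynomial approximation; see, e.g., \cite{ABDM}.

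The rest of the paper is organized as follows. Section \ref{sec:feonet} describes the method and states the convergence results. Section \ref{sec:rates} gives the rates and the examples, and Section \ref{sec:concl} contains concluding remarks. The proofs are collected in the appendices.

\section{Finite element operator network (FEONet)}\label{sec:feonet}
Let $D\subset\R^d$, $d\le3$, be a bounded Lipschitz polytope. Let $\Omega\subset\R^p$ be a compact set with a Borel probability measure $\mu$, which is used in all integral norms over $\Omega$. For $\om\in\Omega$, we consider
\begin{equation}\label{pde}
-\operatorname{div}\big(\rho(\xx;\om)\aaa(\xx)\nabla u\big)+\FF(u;\om)=f(\xx;\om)\quad\text{in }D,\qquad u=0\quad\text{on }\partial D.
\end{equation}
We write $\|\cdot\|$ for the norm of $L^2(D)$ and $|\cdot|$ for the Euclidean norm.

\subsection{Model description}
The variational form of \eqref{pde} is $B_{\om}[u,v]=\int_Dfv\dx$ for all $v\in H^1_0(D)$, where
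\[
B_{\om}[u,v]=\int_D\rho\,\aaa\nabla u\cdot\nabla v\dx+\int_D\FF(u;\om)v\dx .
\]
We make the following assumption on the data.
\begin{itemize}
\item[(A1)] The matrix $\aaa\in L^\infty(D)^{d\times d}$ is uniformly elliptic, $\rho\in C(\Omega;C^{0,1}(\overline D))$ is positive, and $f\in C(\Omega;L^2(D))$. The map $\FF(\cdot;\om):H_0^1(D)\to L^2(D)$ is Lipschitz, vanishes at $0$, and depends continuously on $\om$ in the Lipschitz norm. For some $c_0>0$,
\[
B_{\om}[v,v-w]-B_{\om}[w,v-w]\ge c_0\|\nabla(v-w)\|^2\qquad\text{for all } v,w\in H^1_0(D),\ \om\in\Omega .
\]
\end{itemize}
An example is $\FF(u)=\boldsymbol b\cdot\nabla u+cu+\gamma(u)$, where $\boldsymbol b,c\in C(\Omega;L^\infty)$ satisfy $c-\frac12\operatorname{div}\boldsymbol b\ge0$, and $\gamma$ is nondecreasing and Lipschitz with $\gamma(0)=0$. This includes the operators analyzed in \cite{LKH,HKL}.

Let $\{\mathcal T_h\}$ be a shape-regular family of conforming simplicial meshes, where $h$ is the largest element diameter. Let $V_h\subset H^1_0(D)$ be the Lagrange space of a fixed degree $\ell\geq1$, with interior nodes $\xx_i$ and nodal basis $\phi_i$, $1\le i\le N(h)$. We denote nodal interpolation by $I_h$, and the nodal vector of $v\in V_h$ by $\mathbf v=(v_i)$.
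\begin{itemize}
\item[(A2)] There is a constant $\Lambda$ such that $h^{d/2}|\mathbf v|\le\Lambda\|\nabla v\|$ for all meshes and all $v\in V_h$.
\end{itemize}
By scaling, $h^d|\mathbf v|^2\le C\sum_{K\in\mathcal T_h}(h/h_K)^d\|v\|_{L^2(K)}^2$, where $h_K=\operatorname{diam}K$. Hence (A2) follows from Poincar\'e's inequality for quasi-uniform meshes. It follows from Hardy's inequality whenever $h_K\ge c\,h\operatorname{dist}(\xx,\partial D)^{2/d}$ for $\xx\in K$, which covers the usual algebraic grading toward the corners of a polygon.

By strong monotonicity, the weak solution $u(\om)$ and its Galerkin approximation $u_h(\om)\in V_h$ exist and are unique. Let $\om_1,\om_2,\dots$ be i.i.d.\ with law $\mu$, and let $\mu_M$ be the empirical measure of the first $M$ samples. For $w\in V_h$ and $v:\Omega\to V_h$, the residual and the loss are
\begin{equation}\label{loss}
r_h(w;\om)^2=h^{-d}\sum_{i=1}^{N(h)}\Big|B_{\om}[w,\phi_i]-\int_Df(\om)\phi_i\dx\Big|^2,\qquad
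\LL^M(v)=\frac1M\sum_{m=1}^Mr_h(v(\om_m);\om_m)^2 .
\end{equation}
This is the loss of \cite{LKH} multiplied by a constant, so it has the same minimizers.

Next, consider a sequence of architectures indexed by $n$, with input $\om$ and continuous activations. Each choice of the hidden weights determines the functions $\Phi_1,\dots,\Phi_{k_n}\in C(\Omega)$ that enter the output layer. We set $\Phi_0=1$ and, for a vector space $H$, define
\[
\NN_n^*(H)=\Big\{\sum_{j=0}^{k_n}\Phi_j(\cdot)\,w_j:\ w_j\in H,\ \text{hidden weights arbitrary}\Big\}.
\]
Note that a linear map $H\to H'$ sends $\NN_n^*(H)$ into $\NN_n^*(H')$. An output activation $\tau:\R\to\R$ is then applied to each nodal coefficient, which gives the FEONet class
\[
\NN_n=\{Tg:\ g\in\NN_n^*(V_h)\},\qquad Tv=\sum_{i=1}^{N(h)}\tau(v_i)\phi_i .
\]
For $\eta\ge0$, we call $\uh=u_{h,n,M}\in\NN_n$ an \emph{$\eta$-minimizer} if $\LL^M(\uh)\le\inf_{\NN_n}\LL^M+\eta$. We also use the \emph{safeguarded prediction}
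\begin{equation}\label{safe}
\ut(\om)=\begin{cases}\uh(\om)&\text{if } r_h(\uh(\om);\om)\le r_h(0;\om),\\ 0&\text{otherwise}.\end{cases}
\end{equation}
It leaves the training unchanged and requires no solution of the Galerkin system.

\subsection{Convergence analysis of FEONet}

\paragraph{Analytic framework}
Let $S_{ij}=\int_D\aaa\nabla\phi_j\cdot\nabla\phi_i\dx$. We equip $V_h$ with the Hilbert norm
\[
\|v\|_h=h^{-d/2}|S\mathbf v|,
\]
which is a discrete counterpart of $\|\operatorname{div}(\aaa\nabla v)\|$. We allow two kinds of output layers.
\begin{itemize}
\item[(A3)] One of the following holds.
\begin{itemize}
\item[(L)] \emph{Linear output:} $\tau(t)=t$.
\item[(B)] \emph{Bounded output:} $\tau\in C^3(\R)$, $\tau'>0$ and $\tau(\R)=(-C_\alpha,C_\alpha)$, where $\sup_{h,\om,i}|u_h(\xx_i;\om)|<C_\alpha<\infty$. Moreover, the meshes are quasi-uniform and
\begin{equation}\label{W14}
\|\nabla v\|_{L^4(D)}\le C\|v\|_h\qquad\text{for all meshes and all } v\in V_h .
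\end{equation}
\end{itemize}
\end{itemize}
Case (L) is the class used in \cite{HKL}. Case (B), with a rescaled sigmoid or $\tanh$, is the class in \eqref{old}. After a shift of the output bias, we may assume that $\tau(0)=0$. Condition \eqref{W14} holds on quasi-uniform meshes if $D$ is convex and $\aaa$ is symmetric and Lipschitz; see Appendix \ref{app:approx}. It implies $\|v\|_{L^\infty}\le C\|v\|_h$, so the supremum in (B) is finite by Lemma \ref{lem:res} below.

Unless stated otherwise, the constants denoted by $C$, $\lesssim$ and $\simeq$ depend only on $D$, $\ell$, the shape regularity, $\tau$ and the bounds in (A1)--(A3). They never depend on the mesh, the architecture or the samples. The first lemma takes the place of the eigenvalue bounds in \cite{LKH,HKL}.

\begin{lemma}\label{lem:res}
Assume (A1) and (A2). Then for all $v\in V_h$ and $\om\in\Omega$,
\begin{equation}\label{equiv}
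\|v\|_{H^1(D)}\lesssim\|v\|_h,\qquad r_h(v;\om)\simeq\|v-u_h(\om)\|_h .
\end{equation}
Moreover, the maps $u_h:\Omega\to(V_h,\|\cdot\|_h)$ have a common bound and a common modulus of continuity.
\end{lemma}

The second lemma removes the output activation from the analysis.

\begin{lemma}\label{lem:T}
Assume (A1)--(A3). The maps $g_h=T^{-1}u_h:\Omega\to(V_h,\|\cdot\|_h)$ have a common bound and a common modulus of continuity. For all $v\in V_h$, $\om\in\Omega$ and $0<R\le1$,
\begin{equation}\label{Tequiv}
\min\{\|Tv-u_h(\om)\|_h,R\}\simeq\min\{\|v-g_h(\om)\|_h,R\},
\end{equation}
with constants independent of $R$.
\end{lemma}

\paragraph{Approximation error}
As in \cite{LKH}, the convergence statements use the universal approximation property:
\begin{itemize}
\item[(U)] For all $J\in\mathbb N$ and $\psi\in C(\Omega;\R^J)$, we have $\inf_{g\in\NN_n^*(\R^J)}\|g-\psi\|_{C(\Omega)}\to0$ as $n\to\infty$.
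\end{itemize}
We speak of the \emph{forcing problem} when $B_{\om}$ is bilinear and independent of $\om$. In that case $u_h(\om)=\Sol f(\om)$ for a linear operator $\Sol:L^2(D)\to V_h$. The following theorem and the two lemmas above are proved in Appendix \ref{app:approx}.

\begin{theorem}\label{thm:approx}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] If (U) holds, then
\[
E_n:=\sup_h\inf_{v\in\NN_n}\sup_{\om\in\Omega}\|u_h(\om)-v(\om)\|_h\to0\quad\text{as }n\to\infty .
\]
\item[(ii)] Consider the forcing problem in case (L). If $g\in\NN^*_n(L^2(D))$, then $\Sol g\in\NN_n$ and
\[
\|u_h(\om)-\Sol g(\om)\|_h\lesssim\|f(\om)-g(\om)\|\qquad\text{for all }\om\in\Omega.
\]
\end{itemize}
\end{theorem}

\paragraph{Generalization error}
The class $\NN_n$ has at least $(k_n+1)N(h)$ weights, so counting them cannot give a mesh-independent bound. We use the following quantity instead.

\begin{definition}
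Let $P_n$ be the VC dimension of the family of sets $\{\om\in\Omega:\psi(\om)>\psi'(\om)\}$ with $\psi,\psi'\in\NN_n^*(\R)$. For $M\ge P_n$ and $0<\delta<1$, we set
\[
\epsilon=\epsilon(n,M,\delta)=\frac{P_n\log(2eM/P_n)+\log(4/\delta)}{M}.
\]
\end{definition}

If the single-output network is a ReLU network with $W_n$ weights and $L_n$ layers, then $P_n\le CW_nL_n\log W_n$ \cite{BHLM}. The number $P_n$ is also finite for Pfaffian activations such as sigmoid, $\tanh$ and swish \cite{KM}.

For a map $z$ from $\Omega$ to a Hilbert space $H$ and a measure $\nu$ on $\Omega$, we write
\[
[z]_{\nu,R}=\Big(\int_\Omega\min\{\|z(\om)\|_H^2,R^2\}\dd\nu\Big)^{1/2}.
\]
This quantity satisfies the triangle inequality. When $H=V_h$, it is taken with the norm $\|\cdot\|_h$. The next result is proved in Appendix \ref{app:gen}.

\begin{theorem}\label{thm:gen}
Let $M\ge P_n$ and $0<\delta<1$. There is an event of probability at least $1-\delta$ on which
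\begin{equation}\label{sampling}
[g-g']_{\mu,R}^2\le4\,[g-g']_{\mu_M,R}^2+16R^2\epsilon
\end{equation}
for every finite-dimensional Hilbert space $H$, all $g,g'\in\NN_n^*(H)$ and all $R>0$.
\end{theorem}

\paragraph{Convergence of FEONet}
We can now state the main estimate. Given a mesh and a tolerance $\eta$, define $\EE\ge0$ by
\begin{equation}\label{defE}
\EE^2=\eta+\inf_{v\in\NN_n}\int_\Omega\|u_h-v\|_h^2\dd(\mu+\mu_M).
\end{equation}
For every mesh and every sample we have $\EE^2\le\eta+2E_n^2$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $M\ge P_n$ and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all meshes, all $\eta\ge0$ and all $\eta$-minimizers $\uh$,
\begin{equation}\label{main}
[u_h-\uh]_{\mu,R}^2\le C(\EE^2+R^2\epsilon)\qquad\text{for all } 0<R\le1 .
\end{equation}
On the same event, the following statements hold.
\begin{itemize}
\item[(i)] The safeguarded prediction satisfies $\|u_h-\ut\|^2_{L^2(\Omega;H^1(D))}\le C(\EE^2+\epsilon)$.
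\item[(ii)] In case (B), the prediction itself satisfies $\|u_h-\uh\|^2_{L^2(\Omega;L^\infty(D))}\le C(\EE^2+\epsilon)$.
\item[(iii)] The set $\Omega_0=\{\om:r_h(\uh(\om);\om)>\min\{1,\EE/\sqrt\epsilon\}\}$ satisfies
\[
\mu(\Omega_0)\le C(\epsilon+\EE^2),\qquad\|u_h-\uh\|_{L^2(\Omega\setminus\Omega_0;H^1(D))}\le C\EE .
\]
\end{itemize}
\end{theorem}

Part (iii) is a C\'ea lemma without an additive sampling error. The term $\epsilon$ only bounds the measure of the exceptional set, which is a superlevel set of the computable residual. The next theorem follows from Theorems \ref{thm:approx} and \ref{thm:main}. Both it and Theorem \ref{thm:main} are proved in Appendix \ref{app:conv}.

\begin{theorem}\label{thm:conv}
Assume (A1)--(A3), (U) and $P_n<\infty$ for all $n$, and let $\eta_M\to0$. Let $e(n,M)$ be the supremum of $\|u_h-\ut\|_{L^2(\Omega;H^1(D))}$ over all meshes and all $\eta_M$-minimizers. If $n_M\to\infty$ and $P_{n_M}/M\to0$, then almost surely
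\[
\lim_{n\to\infty}\limsup_{M\to\infty}e(n,M)=0\qquad\text{and}\qquad\lim_{M\to\infty}e(n_M,M)=0 .
\]
In particular, $\|u-\ut\|_{L^2(\Omega;H^1(D))}\to0$ along $(h_M,n_M,M)$ for every sequence $h_M\to0$. In case (B), the two displayed limits also hold for $\|u_h-\uh\|_{L^2(\Omega;L^\infty(D))}$, and $\|u-\uh\|_{L^2(\Omega;L^2(D))}\to0$ along the same sequences.
\end{theorem}

\begin{remark}
For the activations listed above, Theorem \ref{thm:conv} contains \eqref{old} without its Rademacher hypothesis. Indeed, for a single mesh, (A2) and \eqref{W14} are automatic and all norms on $V_h$ are equivalent. A forcing term in $C(\Omega;L^1(D))$, as allowed in \cite{LKH}, can then be replaced by the element of $V_h$ with the same load vector.
\end{remark}

\begin{remark}
Our results concern near-minimizers of the loss, and not the work needed to find them. In our setting, a loss of accuracy under refinement beyond the bound $C(E_n^2+\epsilon)$ can only come from the tolerance $\eta$, measured in the normalization \eqref{loss}. This is consistent with the benefits of preconditioning for training reported in \cite{HKL,BDDO}.
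\end{remark}

\section{Convergence rates and examples}\label{sec:rates}
In Section \ref{sec:r1} we derive explicit rates for the forcing problem with a linear output layer, assuming (A1) and (A2). In Section \ref{sec:r2} we examine the hypotheses on model problems. The proofs are given in Appendix \ref{app:B}.

\subsection{Rate of convergence}\label{sec:r1}
\paragraph{Forcing terms of Barron type}
Let $\Omega$ lie in the closed unit ball. For $\theta=(\boldsymbol w,b)\in\mathbb S^{p-1}\times[-1,1]$, put $\sigma_\theta(\om)=(\boldsymbol w\cdot\om+b)_+$. For $z:\Omega\to H$, let $\|z\|_{\BB(H)}$ be the infimum of $\int\|y(\theta)\|_H\dd\nu$ over all representations $z=\int\sigma_\theta\,y(\theta)\dd\nu(\theta)$ with a finite positive measure $\nu$; cf.\ \cite{YS}.

Taylor's formula shows that $\cos(\boldsymbol k\cdot\om)$ and $\sin(\boldsymbol k\cdot\om)$ have norm $O(1+|\boldsymbol k|^2)$. By a cutoff and Fourier inversion, the norm is therefore finite for every smooth map $\R^p\to H$. In particular, the trigonometric forcing terms used in \cite{LKH} are covered after rescaling $\Omega$. We train over the class
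\[
\NN_{n,Q}=\Big\{\sum_{j=1}^n\sigma_{\theta_j}w_j:\ w_j\in V_h,\ \sum_{j=1}^n\|\nabla w_j\|\le Q\Big\}.
\]
Let $C_S$ be the Poincar\'e constant of $D$ divided by $c_0$, so that $\|\nabla\Sol z\|\le C_S\|z\|$.

\begin{theorem}\label{thm:barron}
Let $Q>C_S\|f\|_{\BB(L^2(D))}$ and $0<\delta<1$. With probability at least $1-\delta$, for all meshes, all $n$ and all $\eta$-minimizers $\uh$ of $\LL^M$ over $\NN_{n,Q}$,
\[
\|u_h-\uh\|^2_{L^2(\Omega;H^1(D))}\le C\Big(\frac{Q^2}{n}+\frac{Q^2\log(2/\delta)}{M}+\eta\Big),
\]
where $C$ also depends on $p$.
\end{theorem}

If $u\in L^2(\Omega;H^{\ell+1}(D))$, then for fixed $Q$ and $\delta$ an exact minimizer satisfies
\[
\|u-u_{h,n,M}\|_{L^2(\Omega;H^1(D))}=O\big(h^\ell+n^{-1/2}+M^{-1/2}\big).
\]
No safeguard is needed here, and no relation among $h$, $n$ and $M$. In contrast with the explicit estimate of \cite{HKL}, the norm is stronger and $\kappa(A)$ is absent. We note that the regularity hypothesis and the network class are formulated differently there. For supervised least squares over such classes, \cite{YS} obtains the squared error $n^{-1}+M^{-1/2}$ up to logarithms, while allowing noise and infinite-dimensional inputs.

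\paragraph{Forcing terms of finite smoothness}
The next result needs no constraint on the weights.

\begin{theorem}\label{thm:smooth}
Let $\Omega=[0,1]^p$, $s\in\mathbb N$, $\|f\|_{C^s(\Omega;L^2(D))}\le1$ and $t_M=(M/\log^4M)^{-s/p}$. For every large $M$ there is a ReLU architecture, independent of $f$ and of the mesh, with the following property. With probability at least $1-1/M$, for all meshes and all $t_M^2$-minimizers, the set $\Omega_0$ of Theorem \ref{thm:main} satisfies
\[
\mu(\Omega_0)\le C\frac{\log\log M}{\log M},\qquad\|u_h-\uh\|_{L^2(\Omega\setminus\Omega_0;H^1(D))}\le Ct_M ,
\]
where $C$ also depends on $s$ and $p$.

Conversely, let $\mu$ be uniform and $h$ small. Any prediction built from the values of $f$ at $M$ given parameters has error at least $cM^{-s/p}$ for some such $f$, even after removing an arbitrary subset of $\Omega$ of measure $1/4$.
\end{theorem}

\subsection{Sharpness of the assumptions}\label{sec:r2}
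In the next two theorems, the equation is $-u''=f$ on $D=(0,1)$, discretized by linear elements on uniform meshes with $h\le1/2$. The measure $\mu$ is uniform, and the networks have one hidden ReLU layer of width $n$.

\begin{theorem}[Number of samples]\label{thm:samples}
Let $\Omega=[0,1]$, $f=1$ and $4\le n\le M$. Then $E_n=0$ and $n+1\le P_n\le4n+2$. In both cases (L) and (B), there is a minimizer with zero loss such that $\uh=\ut=0$ on a set $\Omega_1$ with
\[
\mu(\Omega_1)\ge c\,\frac nM\quad\text{for every sample},\qquad\E\,\mu(\Omega_1)\ge c\,\frac nM\log\frac{4M}{n}.
\]
For small $h$, another minimizer with zero loss satisfies $\|u_h-\uh\|^2_{L^2(\Omega;H^1(D))}\ge c\,n/(Mh^2)$.
\end{theorem}

Since $\|u_h\|\geq c$ in this example, the sampling term in Theorem \ref{thm:main} is sharp, including its logarithm. The condition $P_{n_M}/M\to0$ is necessary here for the convergence of all minimizers. The last statement shows that the safeguard cannot be omitted from Theorem \ref{thm:main}(i).

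\begin{theorem}[Integrability of the forcing term]\label{thm:Lq}
Let $\Omega=[0,1]^2$ and consider case (L). There are $f\in\bigcap_{1\le q<2}C(\Omega;L^q(D))$, mesh sizes $h_n\to0$ and $c>0$ with the following property. Almost surely, for every $n$ and all sufficiently large $M$, every $1$-minimizer on the mesh $h=h_n$ satisfies
\[
\|u_h-\uh\|_{L^2(\Omega;L^2(D))}\ge c\qquad\text{and}\qquad\|u_h-\ut\|_{L^2(\Omega;L^2(D))}\ge c .
\]
\end{theorem}

\begin{remark}
The mesh condition is necessary as well. Suppose that Theorem \ref{thm:main}(i) holds for the Poisson equation in case (L), with one constant for all $f$ with $\sup_{\om}\|f(\om)\|\le1$. Up to scaling, every $v\in V_h$ is the Galerkin solution for such an $f$ that is independent of $\om$. Then $\uh=0$ is an $\eta$-minimizer with $\EE^2=\eta=\|v\|_h^2$. Letting $M\to\infty$ gives $\|\nabla v\|\le C\|v\|_h$. For the lowest eigenvector of $S$ this reads $\lambda_{\min}(S)\ge C^{-2}h^d$, which is (A2).
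\end{remark}

\section{Conclusions}\label{sec:concl}
We have proved that near-minimizers of the unpreconditioned FEONet loss converge uniformly in the mesh, with a sharp sampling term. The size of the hidden layers and the number of input samples can thus be chosen from the dependence of the data on the parameter, regardless of the spatial resolution. Several questions remain. We have not analyzed the training algorithm, and our treatment of bounded output layers uses the regularity condition \eqref{W14}. Nonlinearities that are not globally Lipschitz, such as the one in Burgers' equation, and saddle point systems also lie outside (A1).

\appendix
\section{Proof of theoretical results}

\subsection{Approximation error}\label{app:approx}
Let $D_i$ be the union of the elements containing $\xx_i$. These patches have volume $O(h^d)$ and bounded overlap. By the Cauchy--Schwarz inequality,
\begin{equation}\label{patch}
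h^{-d}\sum_i\Big(\int_{D_i}|z|\dx\Big)^2\lesssim\|z\|^2\qquad\text{for } z\in L^2(D).
\end{equation}
On an element $K\subset D_i$ we have $|\phi_i|\lesssim1$ and $|\nabla\phi_i|\lesssim h_K^{-1}$. Hence, for a Lipschitz function $\varrho$, we have $|\varrho-\varrho(\xx_i)|\,|\nabla\phi_i|\lesssim\Lip(\varrho)$. Together with \eqref{patch}, this gives
\begin{equation}\label{comm}
h^{-d}\sum_i\Big|\int_D\varrho\,\aaa\nabla v\cdot\nabla\phi_i\dx-\varrho(\xx_i)(S\mathbf v)_i\Big|^2\lesssim\Lip(\varrho)^2\|\nabla v\|^2\qquad\text{for } v\in V_h .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:res}]
By ellipticity and (A2),
\[
\|\nabla v\|^2\lesssim\mathbf v\cdot S\mathbf v\le h^{d/2}|\mathbf v|\,\|v\|_h\le\Lambda\|\nabla v\|\,\|v\|_h .
\]
With Poincar\'e's inequality, this proves the first bound in \eqref{equiv}.

Next, fix $\om$ and let $e=v-u_h$. The residual vector $\mathbf r$ of $v$ has the entries $B_{\om}[v,\phi_i]-B_{\om}[u_h,\phi_i]$, and $r_h(v;\om)=h^{-d/2}|\mathbf r|$. Strong monotonicity and (A2) yield
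\[
c_0\|\nabla e\|^2\le\mathbf e\cdot\mathbf r\le\Lambda\|\nabla e\|\,r_h(v;\om).
\]
Thus $\|\nabla e\|\lesssim\min\{r_h(v;\om),\|e\|_h\}$. Applying \eqref{comm} with $\varrho=\rho$, and \eqref{patch} with $z=\FF(v;\om)-\FF(u_h;\om)$, we find
\[
h^{-d/2}\big|\mathbf r-\operatorname{diag}(\rho(\xx_i))S\mathbf e\big|\lesssim\|\nabla e\|\lesssim\min\{r_h(v;\om),\|e\|_h\}.
\]
Since $\rho$ is bounded above and away from zero, the triangle inequality gives $r_h(v;\om)\simeq\|e\|_h$.

The choice $v=0$ and \eqref{patch} show that
\begin{equation}\label{stab}
\|u_h(\om)\|_h\simeq r_h(0;\om)\lesssim\|f(\om)\|\lesssim1 .
\end{equation}
Finally, take $v=u_h(\om')$, whose residual vector at $\om'$ is zero. We subtract that vector from its residual vector at $\om$, and use \eqref{patch}--\eqref{stab} to obtain
\[
\|u_h(\om)-u_h(\om')\|_h\lesssim\|\rho(\om)-\rho(\om')\|_{C^{0,1}}+\Lip\big(\FF(\cdot;\om)-\FF(\cdot;\om')\big)+\|f(\om)-f(\om')\| .
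\]
The data are uniformly continuous on the compact set $\Omega$, which completes the proof.
\end{proof}

\begin{proof}[Verification of \eqref{W14} on convex domains]
This is a standard argument; cf.\ \cite{HR}. Let $D$ be convex, $\aaa$ symmetric and Lipschitz, and the meshes quasi-uniform. Given $v\in V_h$, define $y\in V_h$ by $\int_Dy\phi_i\dx=(S\mathbf v)_i$. Then $\|y\|^2=\mathbf y\cdot S\mathbf v\lesssim\|y\|\,\|v\|_h$.

The solution $z\in H_0^1(D)$ of $-\operatorname{div}(\aaa\nabla z)=y$ satisfies $\|z\|_{H^2}\lesssim\|y\|$ \cite[Theorem 3.2.1.2]{Gri}, and $v$ is its Ritz projection. Hence $\|\nabla(v-I_hz)\|\lesssim h\|z\|_{H^2}$. The inverse inequality and the stability of $I_h$ in $W^{1,4}$ \cite[Chapter 4]{BS}, together with the embedding $H^2\subset W^{1,4}$, give
\[
\|\nabla v\|_{L^4}\lesssim h^{-d/4}\|\nabla(v-I_hz)\|+\|\nabla I_hz\|_{L^4}\lesssim\|z\|_{H^2}\lesssim\|v\|_h .\qedhere
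\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:T}]
In case (L) there is nothing to add to Lemma \ref{lem:res}, so assume (B). Let $G\in C^3(\R)$ with $G(0)=0$, and let $b>0$. We first claim that
\begin{equation}\label{nem}
\|I_hG(v)-I_hG(w)\|_h\le C_{G,b}\|v-w\|_h\qquad\text{if }\|v\|_h,\|w\|_h\le b .
\end{equation}
By \eqref{W14} and the embedding $W_0^{1,4}\subset L^\infty$, the nodal values of $v$ and $w$ are bounded by $Cb$. In the following sums, $j$ also runs over the boundary nodes, where $v_j=G(v_j)=0$. The full nodal basis sums to one, so $\sum_jS_{ij}=0$. Taylor's formula gives
\[
\sum_jS_{ij}G(v_j)=G'(v_i)(S\mathbf v)_i+\sum_jS_{ij}\Gamma(v_i,v_j)(v_j-v_i)^2,
\]
where $\Gamma(x,y)=\int_0^1(1-t)G''(x+t(y-x))\dd t$ is of class $C^1$.

For each $i$, a bounded number of the $S_{ij}$ are nonzero. For those, scaling gives $|S_{ij}|\lesssim h^{d-2}$ and $|z_j-z_i|\lesssim h^{1-d/4}|z|_i$ for $z\in V_h$, where $|z|_i=\|\nabla z\|_{L^4(D_i)}$. We subtract the same identity for $w$ and put $e=v-w$. With constants depending on $G$ and $b$,
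\[
\Big|\sum_jS_{ij}\big(G(v_j)-G(w_j)\big)\Big|\lesssim|(S\mathbf e)_i|+\|e\|_{L^\infty}|(S\mathbf w)_i|+h^{d/2}\Big(|e|_i\big(|v|_i+|w|_i\big)+\|e\|_{L^\infty}|w|_i^2\Big).
\]
We square, sum over $i$, and use the Cauchy--Schwarz inequality with $\sum_i|z|_i^4\lesssim\|\nabla z\|_{L^4}^4$. The left-hand side of \eqref{nem} is then bounded by a multiple of
\[
\|e\|_h+\|e\|_{L^\infty}\big(\|w\|_h+\|\nabla w\|_{L^4}^2\big)+\|\nabla e\|_{L^4}\big(\|\nabla v\|_{L^4}+\|\nabla w\|_{L^4}\big).
\]
Now \eqref{nem} follows from \eqref{W14}.

Choose $C'$ with $\sup_{h,\om,i}|u_h(\xx_i;\om)|<C'<C_\alpha$, and $G\in C^3(\R)$ equal to $\tau^{-1}$ on $[-C',C']$. Then $g_h=I_hG(u_h)$. Its bound and modulus of continuity follow from \eqref{nem} and Lemma \ref{lem:res}.

To prove \eqref{Tequiv}, put $x=\|Tv-u_h(\om)\|_h$ and $y=\|v-g_h(\om)\|_h$. There is $r_0\in(0,1]$, independent of the mesh, such that $x\le r_0$ forces the nodal values of $Tv$ into $[-C',C']$. In that case $v=I_hG(Tv)$, and \eqref{nem} gives $y\lesssim x$. If $x>r_0$, then $\min\{x,R\}\ge r_0R\ge r_0\min\{y,R\}$. This proves one direction. For the other, if $y\le1$, then \eqref{nem} applied to $\tau$ gives $x\lesssim y$. If $y>1$, then $\min\{y,R\}=R\geq\min\{x,R\}$.
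\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
(i) Let $t>0$ be small. By Lemma \ref{lem:T} and compactness, there are points $\zeta_1,\dots,\zeta_J\in\Omega$ and a continuous partition of unity $\psi_1,\dots,\psi_J$, all independent of the mesh, such that $\|g_h(\om)-g_h(\zeta_j)\|_h\le t$ on the support of $\psi_j$. By (U), for $n\ge n_0(t)$ there is $\widehat\psi\in\NN_n^*(\R^J)$ with $\sum_j|\widehat\psi_j-\psi_j|\le t$ on $\Omega$. Then
\[
g=\sum_{j=1}^J\widehat\psi_j\,g_h(\zeta_j)\in\NN_n^*(V_h),\qquad\sup_{\om}\|g(\om)-g_h(\om)\|_h\lesssim t .
\]
Since $t$ is small, \eqref{Tequiv} with $R=1$ gives $\sup_{\om}\|Tg(\om)-u_h(\om)\|_h\lesssim t$. Hence $E_n\lesssim t$ for $n\geq n_0(t)$.

(ii) The operator $\Sol$ is linear, so $\Sol g\in\NN_n$. The residual vector of $\Sol g(\om)$ has the entries $\int_D(g(\om)-f(\om))\phi_i\dx$. The claim follows from \eqref{equiv} and \eqref{patch}.
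\end{proof}

\subsection{Generalization error}\label{app:gen}
We use the relative deviation inequality of Vapnik and Chervonenkis, combined with Sauer's lemma.

\begin{theorem}[{see \cite[Theorem 5.1]{BBL}}]\label{thm:VC}
Let $\mathcal C$ be a countable family of measurable sets of VC dimension at most $P$, where $1\le P\le M$, and let $\epsilon=(P\log(2eM/P)+\log(4/\delta))/M$. With probability at least $1-\delta$,
\[
\mu(U)-\mu_M(U)\le2\sqrt{\mu(U)\,\epsilon}\qquad\text{for all }U\in\mathcal C .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $\mathcal D=\NN_n^*(\R)-\NN_n^*(\R)$. This subset of $C(\Omega)$ is separable, symmetric and invariant under adding constants. Since $2\sqrt{\mu(U)\epsilon}\le\mu(U)/2+2\epsilon$, Theorem \ref{thm:VC} gives, with probability at least $1-\delta$,
\begin{equation}\label{event}
\mu(\psi>0)\le2\mu_M(\psi>0)+4\epsilon\qquad\text{for all }\psi\in\mathcal D .
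\end{equation}
To be precise, we apply it to the rational shifts of a countable dense subset of $\mathcal D$. If $\|\psi_k-\psi\|_{C(\Omega)}<1/k$, then the indicators of $\{\psi_k>1/k\}$ converge pointwise to that of $\{\psi>0\}$, so the inequality extends to all of $\mathcal D$.

The rest of the argument is deterministic. Applying \eqref{event} to $\pm\psi-t$ gives $\mu(|\psi|>t)\le2\mu_M(|\psi|>t)+8\epsilon$ for $t>0$. We multiply by $2t$ and integrate over $(0,R)$ to get
\begin{equation}\label{scalar}
[\psi]_{\mu,R}^2\le2[\psi]_{\mu_M,R}^2+8R^2\epsilon\qquad\text{for all }\psi\in\mathcal D .
\end{equation}

Let $\xi$ be a standard Gaussian vector in $H$. For $z\in H$, the variable $\langle\xi,z\rangle$ has the law of $\|z\|_HZ$ with $Z\sim N(0,1)$. We have
\[
\min\{\|z\|_H^2Z^2,R^2\}\ge\min\{\|z\|_H^2,R^2\}\min\{Z^2,1\},\qquad\E\min\{Z^2,1\}=1-\sqrt{\tfrac{2}{\pi e}}>\tfrac12 .
\]
Using Jensen's inequality for the upper bound, we obtain
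\begin{equation}\label{gauss}
\tfrac12\min\{\|z\|_H^2,R^2\}\le\E_\xi\min\{\langle\xi,z\rangle^2,R^2\}\le\min\{\|z\|_H^2,R^2\}.
\end{equation}
For every value of $\xi$, the function $\psi=\langle\xi,g-g'\rangle$ belongs to $\mathcal D$. Averaging \eqref{scalar} over $\xi$ and using \eqref{gauss} on both sides gives \eqref{sampling}.
\end{proof}

\subsection{Convergence of FEONet}\label{app:conv}
\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event of Theorem \ref{thm:gen}, which does not depend on the mesh. Write $\uh=T\widehat g$. Let $v=Tg\in\NN_n$ be arbitrary, and set
\[
\Delta^2=\eta+\int_\Omega\|u_h-v\|_h^2\dd(\mu+\mu_M).
\]
By \eqref{equiv} and the definition of an $\eta$-minimizer,
\[
\int_\Omega\|u_h-\uh\|_h^2\dd\mu_M\lesssim\LL^M(\uh)\le\LL^M(v)+\eta\lesssim\Delta^2 .
\]
It follows from \eqref{Tequiv} that
\[
[\widehat g-g_h]_{\mu_M,R}+[g-g_h]_{\mu_M,R}+[g-g_h]_{\mu,R}\lesssim\Delta .
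\]
We use \eqref{Tequiv} again, and then \eqref{sampling} with $H=(V_h,\|\cdot\|_h)$:
\begin{align*}
[u_h-\uh]_{\mu,R}&\lesssim[\widehat g-g]_{\mu,R}+[g-g_h]_{\mu,R}\\
&\lesssim[\widehat g-g]_{\mu_M,R}+R\sqrt\epsilon+\Delta\lesssim\Delta+R\sqrt\epsilon .
\end{align*}
Taking the infimum over $v$ proves \eqref{main}.

(i) By \eqref{safe}, \eqref{equiv} and \eqref{stab}, for every $\om$,
\[
\|u_h-\ut\|_{H^1}\lesssim r_h(\ut;\om)=\min\{r_h(\uh;\om),r_h(0;\om)\}\lesssim\min\{\|u_h-\uh\|_h,1\}.
\]
We conclude by \eqref{main} with $R=1$.

(ii) The nodal values of $u_h$ and $\uh$ are bounded by $C_\alpha$, and $\|\cdot\|_{L^\infty}\lesssim\|\cdot\|_h$ on $V_h$. Hence $\|u_h-\uh\|_{L^\infty}\lesssim\min\{\|u_h-\uh\|_h,1\}$, and we conclude in the same way.

(iii) Suppose that $\EE>0$, and let $R=\min\{1,\EE/\sqrt\epsilon\}$. By \eqref{equiv} and \eqref{main},
\[
R^2\mu(\Omega_0)+\int_{\Omega\setminus\Omega_0}r_h(\uh;\om)^2\dd\mu=\int_\Omega\min\{r_h(\uh;\om)^2,R^2\}\dd\mu\lesssim\EE^2+R^2\epsilon\le2\EE^2 .
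\]
Both claims follow, because $\EE^2/R^2=\max\{\EE^2,\epsilon\}$. If $\EE=0$, we divide \eqref{main} by $R^2$ and let $R\to0$. This gives $\mu(\uh\ne u_h)\lesssim\epsilon$, which is the assertion in that case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Take $\delta=M^{-2}$, and let $n$ be either fixed or equal to $n_M$. By Theorem \ref{thm:main}(i) and the Borel--Cantelli lemma, almost surely
\[
e(n,M)^2\lesssim E_n^2+\eta_M+\frac{P_n}{M}\log\frac{2eM}{P_n}+\frac{\log(4M^2)}{M}\qquad\text{for all large }M .
\]
Both limits now follow from Theorem \ref{thm:approx}(i), since $t\log(2e/t)\to0$ as $t\to0$. In case (B), Theorem \ref{thm:main}(ii) is used in the same way. Finally, C\'ea's lemma for strongly monotone Lipschitz operators gives $\|u(\om)-u_h(\om)\|_{H^1}\lesssim\inf_{v\in V_h}\|u(\om)-v\|_{H^1}$. By density and dominated convergence, $u_h\to u$ in $L^2(\Omega;H^1(D))$ as $h\to0$.
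\end{proof}

\section{Details on the rates and examples}\label{app:B}

\subsection{Forcing terms of Barron type}
We need a scalar sampling inequality. Estimates of this type are known as optimistic rates \cite{SST}, and we include a proof of a version without logarithms of $M$. It uses the following theorem of Carl, Kyrezi and Pajor \cite{CKP}: if a subset of a Banach space of type $2$ has covering numbers $O(t^{-m})$ as $t\to0$, then its closed absolutely convex hull has metric entropy $O(t^{-2m/(m+2)})$.

\begin{lemma}\label{lem:B}
With probability at least $1-\delta$, every $\psi$ with $\|\psi\|_{\BB(\R)}<\infty$ satisfies
\[
\int_\Omega\psi^2\dd\mu\le43\int_\Omega\psi^2\dd\mu_M+C_p\|\psi\|_{\BB(\R)}^2\frac{\log(2/\delta)}{M}.
\]
\end{lemma}

\begin{proof}
By homogeneity, it suffices to treat $\|\psi\|_{\BB(\R)}<1$, with the norm on the right replaced by $1$. Such functions satisfy $|\psi|\le2$.

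The space $X=W^{1,2p}$ on the unit ball of $\R^p$ has type $2$ and embeds into the bounded continuous functions. The gradients of $\sigma_\theta$ and $\sigma_{\theta'}$ are bounded, and they differ by at most $|\theta-\theta'|$ outside a slab of volume $O(|\theta-\theta'|)$. Thus $\|\sigma_\theta-\sigma_{\theta'}\|_X\le C_p|\theta-\theta'|^{1/(2p)}$, and $\{\sigma_\theta\}$ has polynomial covering numbers in $X$. Put $t_k=2^{-k}$ for $k\ge0$. By the quoted theorem, the functions $\psi$ under consideration have a $t_k/4$-net $\mathcal C_k$ in $C(\Omega)$ with $\log\#\mathcal C_k\le C_p2^{\gamma k}$, for some $\gamma=\gamma(p)<2$.

For a fixed set $U$, the Chernoff bound gives $\mu_M(U)\ge\mu(U)-\sqrt{2\mu(U)x/M}$ with probability at least $1-e^{-x}$. This implies $\mu(U)\le2\mu_M(U)+2x/M$. We apply it to the sets $U=\{|\chi|>3t_k/4\}$, $\chi\in\mathcal C_k$, with $x=x_k=\log\#\mathcal C_k+\log(2^{k+1}/\delta)$. If $\|\psi-\chi\|_{C(\Omega)}\le t_k/4$, then $\{|\psi|>t_k\}\subset U\subset\{|\psi|>t_k/2\}$. By a union bound, with probability at least $1-\delta$,
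\[
\mu(|\psi|>t_k)\le2\mu_M(|\psi|>t_k/2)+2x_k/M\qquad\text{for all }k\text{ and }\psi .
\]
We multiply by $4t_k^2$ and sum over $k$. The claim follows from
\[
\psi^2\le4\sum_kt_k^2\mathbf 1_{\{|\psi|>t_k\}},\qquad\sum_kt_k^2\mathbf 1_{\{|\psi|>t_k/2\}}\le\tfrac{16}3\psi^2,\qquad\sum_kt_k^2x_k\le C_p\log(2/\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barron}]
After normalizing the measure, we can write $f=\int\sigma_\theta y(\theta)\dd\nu$ with a probability measure $\nu$ and $\|y(\theta)\|\le Q/C_S$. We use Maurey's sampling argument, as in \cite{Bar}. Fix the input samples, draw $\theta_1,\dots,\theta_n$ independently from $\nu$, and put $g=\frac1n\sum_j\sigma_{\theta_j}y(\theta_j)$. The expectation of $\int\|f-g\|^2\dd\mu_M$ is at most $4Q^2/(C_S^2n)$, so some realization satisfies this bound. Since $\Sol g\in\NN_{n,Q}$, Lemma \ref{lem:res} and Theorem \ref{thm:approx}(ii) give, for $e=u_h-\uh$,
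\[
\int_\Omega\|\nabla e\|^2\dd\mu_M\lesssim\LL^M(\uh)\le\LL^M(\Sol g)+\eta\lesssim Q^2/n+\eta .
\]

Now give $V_h$ the inner product $\int_D\nabla v\cdot\nabla w\dx$, and let $\xi$ be a standard Gaussian vector in this space. The error has a representation $e=\int\sigma_\theta y'(\theta)\dd\nu'$ with $\int\|\nabla y'\|\dd\nu'\le2Q$. Therefore $\|\langle\xi,e\rangle\|_{\BB(\R)}\le\int|\langle\xi,y'\rangle|\dd\nu'$. By Minkowski's inequality, the second moment of the right-hand side is at most $4Q^2$. We apply Lemma \ref{lem:B} to $\langle\xi,e\rangle$ and average over $\xi$:
\[
\int_\Omega\|\nabla e\|^2\dd\mu\le43\int_\Omega\|\nabla e\|^2\dd\mu_M+4C_pQ^2\frac{\log(2/\delta)}M .
\]
Combining the two displays proves the theorem.
\end{proof}

\subsection{Forcing terms of finite smoothness}
\begin{proof}[Proof of Theorem \ref{thm:smooth}]
We use the construction in the proof of \cite[Theorem 1]{Yar}. For $0<t<1/2$, it provides fixed functions $\Psi_j$, computed jointly by a ReLU network with $O(t^{-p/s}\log(1/t))$ weights and $O(\log(1/t))$ layers, such that
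\[
\Big\|\psi-\sum_j\lambda_j(\psi)\Psi_j\Big\|_{C(\Omega)}\le t\|\psi\|_{C^s(\Omega)}\qquad\text{for all }\psi\in C^s(\Omega).
\]
Here the $\lambda_j(\psi)$ are Taylor coefficients of $\psi$ at grid points. They are defined for $L^2(D)$-valued functions as well, so we may set $g=\sum_j\lambda_j(f)\Psi_j$. Testing with unit vectors of $L^2(D)$ shows that $\sup_{\om}\|f(\om)-g(\om)\|\le t$.

Take $t=t_M$ and $\eta=t_M^2$. Then Theorem \ref{thm:approx}(ii) gives $\EE\lesssim t_M$. The bound of \cite{BHLM} gives $P_n\le Ct_M^{-p/s}\log^3M=CM/\log M$. Hence $\epsilon\le C\log\log M/\log M$ for $\delta=1/M$, and Theorem \ref{thm:main}(iii) proves the upper bound.

For the converse, divide $\Omega$ into $m^p$ equal cubes, where $m=\lceil(4M)^{1/p}\rceil$. At least three quarters of them have no sample in their interior. On each of these, place a smooth bump of height $cm^{-s}$ that attains its maximum on $8/9$ of the cube. For small $c$, the sum $\psi$ of the bumps has $\|\psi\|_{C^s}\le1$. It vanishes at the samples and equals $cm^{-s}$ on a set of measure at least $2/3$.

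Fix $z$ with $\|z\|=1$. For small $h$, the norm $\|\Sol z\|_{H^1}$ is bounded away from zero. The two forcing terms $\pm\psi z$ lead to the same prediction, while their Galerkin solutions are $\pm\psi\Sol z$. For one of the signs, the error is therefore at least $c'M^{-s/p}$ on a set of measure at least $1/3$. A part of measure at least $1/12$ remains after the removal.
\end{proof}

\subsection{Sharpness of the assumptions}
\begin{proof}[Proof of Theorem \ref{thm:samples}]
Since $g_h$ does not depend on $\om$, it is represented by the output bias, and $E_n=0$. The difference of two scalar networks has at most $2n+1$ affine pieces, so it is positive on a union of at most $2n+1$ intervals. This gives $P_n\le4n+2$. The class $\NN_n^*(\R)$ contains a linear space of dimension $n+1$, which gives $P_n\ge n+1$.

Let $k=\lfloor n/4\rfloor\geq n/8$. The samples divide $[0,1]$ into $M+1$ gaps. On each of the $k$ longest gaps, take a trapezoidal function that is supported in the gap and equals $1$ on its middle half. The sum $\psi$ of these functions uses $4k\le n$ neurons and vanishes at all samples. Hence, for any $z\in V_h$,
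\[
\uh=T\big((1-\psi)g_h+\psi z\big)\in\NN_n
\]
has zero loss. It equals $Tz$ on the union $\Omega_1$ of the middle halves, and $\mu(\Omega_1)\ge k/(2M+2)$.

The $j$-th longest gap has expected length $\frac1{M+1}\sum_{i=j}^{M+1}\frac1i$ \cite[Chapter 6]{DN}. Therefore
\[
\E\,\mu(\Omega_1)\ge\frac{k}{2(M+1)}\log\frac{M+2}{k}\ge c\,\frac nM\log\frac{4M}n .
\]
The choice $z=0$ gives the first minimizer. For the second, take $z_i=(-1)^i$. Then $\|\nabla Tz\|\ge c/h$, while $\|\nabla u_h\|$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Lq}]
\emph{Step 1: construction.} Write $\om=(s,t)$, and let $\psi_{n,k}=(s-(k-1)/n)_+$ for $1\le k\le n$. The space $Y_n=\operatorname{span}\{1,\psi_{n,1},\dots,\psi_{n,n}\}$ has dimension $n+1$ and is contained in $\NN_n^*(\R)$. We set
\[
f=1+t+\sum_{n\ge1}f_n,\qquad f_n(x;\om)=\beta_nh_n^{-1/2}\sum_{k=1}^n\psi_{n,k}(s)\,\mathbf 1_{(2kh_n,(2k+1)h_n)}(x),
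\]
so that $\|f_n(\om)\|_{L^q}\le n\beta_nh_n^{1/q-1/2}$.

The parameters are chosen recursively, starting from $h_0=1$. Put $b_n=3+\sum_{m<n}m\beta_m$ and $q_n=2-1/n$. We first choose $\beta_n$ large in terms of $n$ and $b_n$ only, as specified in Step 3. We then choose $h_n<h_{n-1}$, with $1/h_n$ an integer larger than $2n+2$, such that
\[
n\beta_nh_n^{1/q_n-1/2}\le2^{-n}h_{n-1}^{1/2}.
\]
The series then converges in $C(\Omega;L^q(D))$ for every $q<2$. Moreover, $f\ge1$ and $\|f(\om)\|_{L^1}\le3$.

\emph{Step 2: the loss determines the hidden layer.} Fix $n$ and let $h=h_n$. For a function $z$, let $F(z)$ be the vector with entries $h^{-1/2}\int_Dz\phi_i\dd x$. Then $|F(z)|\le\min\{\|z\|,h^{-1/2}\|z\|_{L^1}\}$. We use the first bound for $1+t$ and the terms with $m<n$, and the second for the terms with $m>n$. This gives $|F(f-f_n)|\le b_n$ on $\Omega$.

The network $\Sol f_n\in\NN_n$ thus has loss at most $b_n^2$, so $\LL^M(\uh)\le b_n^2+1\le4b_n^2$. By the triangle inequality,
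\[
\big\|h^{-1/2}S\widehat{\mathbf u}-F(f_n)\big\|_{L^2(\mu_M)}\le3b_n .
\]
Let $X$ be the span of $1$ and the $n$ hidden neurons of $\uh$. Every entry of $S\widehat{\mathbf u}$ belongs to $X$, and $F(f_n)_{2k}=\beta_n\psi_{n,k}/2$. Hence each $\psi_{n,k}$ is within $6b_n/\beta_n$ of $X$ in $L^2(\mu_M)$.

Almost surely, for large $M$, the empirical Gram matrix of the basis of $Y_n$ is at least half of its expectation. Then every unit vector of $Y_n\subset L^2(\mu_M)$ is within $\vartheta=C_nb_n/\beta_n$ of $X$, where $C_n$ depends only on $n$. If $\vartheta\le1/2$, the orthogonal projection from $Y_n$ to $X$ in $L^2(\mu_M)$ is injective. It is also onto, because $\dim X\le n+1$. Consequently, every $\chi\in X$ is within $2\vartheta\|\chi\|_{L^2(\mu_M)}$ of $Y_n$.

\emph{Step 3: the prediction misses the variable $t$.} Take $\chi=\int_D\uh\dd x\in X$. Linear elements are nodally exact for this equation, so $\|u_h\|_{L^\infty}\le\|f\|_{L^1}\le3$. The estimates \eqref{equiv}, whose proof does not use any bound on $f$, then give $\|\chi\|_{L^2(\mu_M)}\le Cb_n$ with an absolute constant $C$. We choose $\beta_n$ so that $\vartheta\le1/2$ and $2\vartheta Cb_n\le2^{-9}$.

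There is then $y\in Y_n$ with $\|\chi-y\|_{L^2(\mu_M)}\le2^{-9}$. Both $\chi$ and $y$ belong to $\NN_n^*(\R)$. Theorem \ref{thm:gen} with $\delta=M^{-2}$ and the Borel--Cantelli lemma show that, almost surely for large $M$,
\[
[\chi-y]_{\mu,1}^2\le2^{-16}+16\epsilon\le2^{-15}.
\]
On the other hand, $\int_Du_h\dd x-y=m_ht+\varphi(s)$ for some function $\varphi$, where $m_h=\int_D\Sol1\dd x=(1-h^2)/12\ge1/16$. For each $s$, this expression has modulus at least $1/64$ on a set of $t$ of measure at least $1/2$. Hence $[\int_Du_h\dd x-y]_{\mu,1}^2\ge2^{-13}$, and the triangle inequality gives
\[
\Big[\int_D(u_h-\uh)\dd x\Big]_{\mu,1}^2\ge2^{-15}.
\]
This proves the claim for $\uh$. Finally, $f\ge1$ implies $\int_Du_h\dd x\ge m_h\geq1/16$. Therefore
\[
\Big|\int_D(u_h-\ut)\dd x\Big|\ge\frac1{16}\min\Big\{\Big|\int_D(u_h-\uh)\dd x\Big|,1\Big\},
\]
and the claim for $\ut$ follows.
\end{proof}

\end{document}
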